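\documentclass{article}
\usepackage[a4paper, total={6in, 9in}]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,dsfont}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclarePairedDelimiter{\abs}{\lvert}{\rvert}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\tO}{\widetilde{\mathcal{O}}}
\allowdisplaybreaks

\title{Delayed Feedback in Generalised Linear Bandits:\\ Paying Only for New Decision Sets}
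\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In many applications of generalised linear bandits, rewards arrive late while the available actions keep changing. Howson, Pike-Burke and Filippi proved that subexponential delays then add $\tO(d^{3/2}\E[\tau]/\kappa)$ to the regret, where $d$ is the dimension and $\kappa$ is the smallest slope of the link function. We replace this penalty by $\mathcal{O}(m(1+\sqrt{\N}))$. Here $m$ is one plus the median delay, and the \emph{novelty} $\N\le 4d$ measures how far the decision sets reach beyond earlier ones. The penalty is therefore dimension-free for decision sets that are independent and identically distributed, recurring, smoothed or slowly drifting. It is dimension-free even for adversarial subsets of a catalogue that is first offered in full. One efficient algorithm achieves all of this with high probability, knowing neither $m$ nor $\N$, and the delays need not have any finite moment. The leading term of its regret is variance-dependent and free of $\kappa$. A lower bound shows that the penalty is optimal up to a universal constant at every level of novelty between $1$ and $d$.
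\end{abstract}

\section{Introduction}
Generalised linear bandits model repeated decisions whose outcomes are clicks, purchases or responses to treatment. In each round, a learner picks a feature vector from a decision set. The mean of the resulting reward is a known function of the inner product between this vector and an unknown parameter. In practice the reward may take many rounds to arrive, and the decision sets change in the meantime as users and products come and go.

\citet{howson} studied this problem for arbitrary decision sets and independent $(v_\tau,b_\tau)$-subexponential delays. Their algorithm, Delayed OFU-GLM, has regret
\begin{equation}\label{eq:old}
\tO\left(\frac{dRL_\mu}{\kappa}\sqrt T+\frac{d^{3/2}RL_\mu}{\kappa}\big(\E[\tau]+\min\{v_\tau,b_\tau\}\big)\right)
\end{equation}
with high probability. Here $T$ is the horizon, $R$ bounds the noise, and the slope of the link lies in $[\kappa,L_\mu]$. They asked whether the dimension can be removed from the delay penalty, and whether a finite mean delay suffices for a high-probability bound.

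The first question has opposite answers at the two extremes. For linear bandits with a fixed decision set the dimension can be removed, while for adversarial decision sets a factor $\sqrt d$ is necessary. Most applications lie in between: populations drift, seasons recur and items go out of stock. We identify a property of the sequence of decision sets that controls the penalty across this whole range, and give an algorithm that adapts to it.

\subsection{Related Work}
For finitely many arms, \citet{joulani} proved that stochastic delays have an additive cost. \citet{lancewicki} expressed this cost through quantiles of the delay and made it independent of the number of arms. For generalised linear bandits, \citet{zhou} obtained a penalty that grows with the horizon, which \eqref{eq:old} improved.

For linear bandits with a \emph{fixed} decision set, \citet{vakili} and \citet{yang} achieve $\tO(d\sqrt T+\E[\tau])$. The sharpest result of this kind is due to \citet{schlisselberg}. They obtain expected regret $\mathcal{O}(\sqrt{dT\log(KT)}+\E[\tau])$ with $K$ actions, as well as quantile bounds and results for other delay models. These algorithms eliminate actions in phases, which requires the set to stay fixed. For independent and identically distributed (i.i.d.) decision sets, very few batches suffice \citep{ruan,hanna,sawarni}, so a small penalty is to be expected there too. That approach relies on stationarity.

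For \emph{changing} decision sets, the closest results concern feedback in batches of size $P$. \citet{han} and \citet{chan} obtain a penalty $\tO(dP)$, the latter also for generalised linear rewards. A construction that introduces new coordinates in each batch gives a lower bound of order $\sqrt d\,P$ \citep{han,chan}. \citet{chan} also show that the penalty for linear rewards can be smaller under additional geometric conditions on the contexts. We know of no earlier result that gives the optimal penalty as a function of how much the decision sets change.

Our algorithm uses several existing ideas. Counting pending actions in the exploration bonus, after some uncertainty sampling, is due to \citet{desautels}. Confidence sets built from the predictions of an online learner are due to \citet{abbasi12} and, with online Newton steps for generalised linear models, to \citet{jun}. Removing $\kappa$ from the leading term under immediate feedback goes back to \citet{faury20} and \citet{abeille}. Our local slope weights and on-demand exploration are close to those of \citet{faury22} and \citet{sawarni}.

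\subsection{Contributions}
We define the novelty $\N$ of a sequence of decision sets. Theorem~\ref{thm:main} gives a delay penalty of order $L_\mu Sm(1+\sqrt\N)$, where $S$ bounds the norm of the parameter and $m\le 2+2\E[\tau]$. This term has no logarithmic factor and no dependence on $\kappa$. The same algorithm, with the same inputs, attains every row of the following table.

\begin{center}
\begin{tabular}{ll}
\hline
Decision sets & Order of penalty$/(L_\mu S)$\\
\hline
Fixed or i.i.d. & $m$\\
Adversarial subsets of a catalogue, offered in full for $m$ rounds first & $m$\\
Drawn from $k$ distributions in adversarial order & $m\sqrt k$\\
Chosen by a $\sigma$-smooth adversary & $m/\sqrt\sigma$\\
Drifting with path length $\mathcal P$ & $m\sqrt{1+\mathcal P}$\\
Arbitrary & $m\sqrt d$\\
\hline
\end{tabular}
\end{center}

Theorem~\ref{thm:lower} shows that these rates are optimal for $k$, $1/\sigma$ and $\mathcal P$ up to order $d$. The upper bound holds with high probability for any delay distribution with a finite median, which answers the second question above. Its leading term is $\tO(d\sqrt{\sum_t v_t^*})$, where $v_t^*\le R^2$ bounds the reward variance of the best action in round $t$.

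The analysis compares the current estimate with the one the learner will hold $m$ rounds later. The cost of delay is the movement between the two, measured on the current decision set. We show that the estimator has a fixed budget for such movement, and that a little exploration makes the movement harmless on any set that resembles an earlier one.

\section{Problem Formulation}
The unknown parameter $\theta^*\in\mathbb R^d$ satisfies $\norm{\theta^*}_2\le S$ for a known $S>0$. Each decision set $\A_t$ is a non-empty compact subset of the unit ball. Playing $X_t\in\A_t$ yields the reward
\[
Y_t=\mu(u_t)+\eta_t,\qquad u_t=\ip{X_t}{\theta^*},
\]
where $\mu$ is a known increasing link function. With $u_t^*=\max_{x\in\A_t}\ip{x}{\theta^*}$, the pseudo-regret is
\[
\hat R_T=\sum_{t=1}^T\hat r_t,\qquad \hat r_t=\mu(u_t^*)-\mu(u_t).
\]

\subsection{Delayed Feedback Learning Setting}
Round $t$ has four steps.
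\begin{enumerate}
\item The environment chooses a distribution $P_t$ over decision sets and draws $\A_t\sim P_t$. The learner sees $\A_t$ but not $P_t$.
\item The learner plays $X_t\in\A_t$.
\item The environment draws a delay $\tau_t\in[0,\infty]$. Given $X_t$, the reward $Y_t$ is drawn independently of the delay and of the past.
\item The pairs $(s,Y_s)$ with $\lceil s+\tau_s\rceil=t$ are revealed.
\end{enumerate}
The environment may base its choices on all earlier sets, actions and revealed rewards, but not on unrevealed rewards. Point masses $P_t$ give adversarial decision sets, so the first step loses no generality.

Nothing depends on a reward until it is revealed. We may therefore regard each reward as being drawn when it is revealed, with simultaneous arrivals taken one at a time. All conditional expectations refer to this order of events.

\subsection{Assumptions}
\begin{assumption}[Noise]\label{as:noise}
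We have $\abs{\eta_t}\le R$, $\E[\eta_t\mid X_t]=0$ and $\E[\eta_t^2\mid X_t]\le v(u_t)$, for a known Lipschitz function $v:[-S,S]\to(0,R^2]$.
\end{assumption}

\begin{assumption}[Link Function]\label{as:link}
On $[-S,S]$, the link is twice differentiable with $0<\kappa\le\dot\mu\le L_\mu$ and $\abs{\ddot\mu}\le M_\mu$.
\end{assumption}

These conditions hold in the setting of \citet{howson}, because $v\equiv R^2$ is always admissible. For an exponential family with dispersion factor $a(\phi)$ one can use the exact variance $v=a(\phi)\dot\mu$ instead. Put
\[
\rho=R\max_{\abs u\le S}\frac{\dot\mu(u)}{v(u)},
\]
and let $\chi$ be a Lipschitz constant for both $\log_2\dot\mu$ and $\log_2v$ on $[-S,S]$. For both choices of $v$ above, $\chi=2M_\mu/\kappa$ works. Linear bandits with $v\equiv R^2$ have $\rho=1/R$ and $\chi=0$. Logistic bandits with $v=\dot\mu$ have $R=\rho=1$ and $\chi=2$.

\begin{assumption}[Median Delay]\label{as:delay}
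There is an integer $m\ge1$, unknown to the learner, such that each event $\{\tau_t\le m-1\}$ has probability at least $1/2$ given everything drawn before $\tau_t$.
\end{assumption}

For i.i.d.\ delays we can take $m$ to be one plus the median, rounded up. Markov's inequality then gives $m\le2+2\E[\tau]$. The assumption also allows delays that depend on the action, have infinite mean, or are sometimes infinite.

\subsection{Notation}
We write $\norm x_Q=\sqrt{x^TQx}$, $(y)_+=\max\{y,0\}$, and $\preceq$ for the positive semi-definite order. The standard basis is $e_1,\dots,e_d$. For the analysis only, we split the rounds into $n=\lceil T/m\rceil$ blocks $J_i=\{t\le T:(i-1)m<t\le im\}$. We write $\mathsf W$ for the $1$-Wasserstein distance between distributions over decision sets, with the Hausdorff distance as the underlying metric.

\subsection{Novelty of the Decision Sets}
For $0\preceq Q\preceq I$, define the radius of a set and the mean radius of a block by
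\[
\psi(\A,Q)=\max_{x\in\A}\norm x_Q,\qquad F_i(Q)=\frac1m\sum_{t\in J_i}\int\psi(\A,Q)\,P_t(d\A).
\]
Both lie in $[0,1]$.

\begin{definition}[Novelty]
With an empty maximum read as zero,
\[
\N=\sup_{I\succeq Q_1\succeq\dots\succeq Q_n\succeq0}\ \sum_{i=1}^n\Big(F_i(Q_i)-2\max_{j\le i-2}F_j(Q_i)\Big)_+^2 .
\]
\end{definition}

Think of $Q_i$ as the uncertainty that remains at the start of block $i$. The block contributes only if its sets reach much further into this uncertainty than those of every block that has had time to return feedback. If the environment is adaptive then $\N$ is random, and our results hold for its realised value.

\begin{proposition}\label{prop:novelty}
The novelty has the following properties.
\begin{enumerate}
\item[(a)] Always, $\N\le\min\{4d,\lceil T/m\rceil\}$.
\item[(b)] If some probability measure $P$ satisfies $P_t\le CP$ for all $t$, then $\N\le2C$.
\item[(c)] $\N\le2+\frac1m\sum_{t>2m}\mathsf W(P_t,P_{t-2m})^2\le2+4\mathcal P$, where $\mathcal P=\sum_{t<T}\mathsf W(P_t,P_{t+1})$.
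\item[(d)] If $P_1,\dots,P_m$ are point masses at a set $\A$, and all later $P_t$ are supported on subsets of the convex hull of $\A\cup-\A$, then $\N\le2$.
\end{enumerate}
\end{proposition}
\begin{proof}
The proof is in Appendix~\ref{app:missing}.
\end{proof}

Part (b) holds with $C=1$ for i.i.d.\ sets and with $C=k$ when the $P_t$ take $k$ distinct values. With $C=1/\sigma$ it is the smoothness condition of \citet{haghtalab}, and the best $C$ is a coverability coefficient in the sense of \citet{xie}. The learner need not know $P$.

\section{Anticipative OFU-GLM}
Our algorithm estimates the parameter from the revealed rewards, but sizes its bonus as if all rewards had arrived. Let $\mathcal D_t=\{s:s+\tau_s\le t-1\}$ index the rewards known at the start of round $t$. Each action receives a weight $c_s$ when it is played, and we set
\[
V_t=\lambda I+\sum_{s<t}c_s^2X_sX_s^T,\qquad W_t=\lambda I+\sum_{s\in\mathcal D_t}c_s^2X_sX_s^T.
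\]
In particular, $V_t=\lambda I$ for $t\le1$. Given $\delta\in(0,1)$, the parameters are
\begin{equation}\label{eq:params}
\begin{gathered}
\iota=\log\frac{5dT}{\delta},\qquad \lambda=\Big(4\rho^2+\frac{24d}{S^2}\Big)\iota,\qquad \beta=3S\sqrt\lambda,\\
\Gamma=\frac{\beta^2R^2d\iota}{\kappa^2},\qquad B=\min\Big\{\sqrt{\Gamma T},\frac{\Gamma d\iota}{S}\Big\},\qquad \varepsilon=\sqrt{\frac{S\Gamma}{B}}.
\end{gathered}
\end{equation}
None of them depends on the delays or on the decision sets.

\subsection{Estimation Procedure}\label{sec:estimation}
When $Y_s$ is revealed, an online learner supplies a prediction $z_s$ of $u_s$. The estimator is a ridge regression on these predictions:
\begin{equation}\label{eq:ridge}
\mathcal L_t(\theta)=\lambda\norm\theta_2^2+\sum_{s\in\mathcal D_t}c_s^2\big(z_s-\ip{X_s}{\theta}\big)^2,\qquad \hat\theta_t=\argmin_{\theta\in\mathbb R^d}\mathcal L_t(\theta).
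\end{equation}
With $\ell_t=\mathcal L_t(\hat\theta_t)$, we have $\mathcal L_t(\theta)=\ell_t+\norm{\theta-\hat\theta_t}_{W_t}^2$. The sequence $\ell_t$ is non-negative and non-decreasing.

After playing $X_t$, the learner forms the interval
\[
\I_t=\big\{u\in[-S,S]:\abs{u-\ip{X_t}{\hat\theta_t}}\le\beta\norm{X_t}_{W_t^{-1}}\big\},
\]
replacing it by $[-S,S]$ if it is empty. It then fixes
\begin{equation}\label{eq:weights}
\sigma_t=\max_{u\in\I_t}\sqrt{v(u)},\qquad c_t=\frac1{\sigma_t}\min_{u\in\I_t}\dot\mu(u).
\end{equation}
Since $\sigma_t\le R$ and $\dot\mu\le\rho v/R$, every $u\in\I_t$ satisfies
\begin{equation}\label{eq:range}
\frac\kappa R\le c_t\le\frac{\dot\mu(u)}{\sigma_t}\le\frac{\rho\sigma_t}{R}\le\rho.
\end{equation}

The online learner has a state $(\omega,W)$, initially $(0,\lambda I)$. When $Y_s$ is revealed, let $\omega'$ be the projection of $\omega$ onto the slab $\{\theta:\ip{X_s}{\theta}\in\I_s\}$ in the norm $\norm\cdot_W$. The prediction and the new state are
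\begin{equation}\label{eq:newton}
z_s=\ip{X_s}{\omega'},\qquad W_+=W+c_s^2X_sX_s^T,\qquad \omega_+=\omega'-\frac{c_s}{\sigma_s}\big(\mu(z_s)-Y_s\big)W_+^{-1}X_s.
\end{equation}
Note that $z_s$ does not depend on $Y_s$. For the analysis, we let outstanding rewards continue to arrive after round $T$, so that $W_t$, $\hat\theta_t$ and $\ell_t$ are defined for all $t\ge1$.

\begin{lemma}\label{lem:conf}
With probability at least $1-2e^{-\iota}$, for all $t\ge1$,
\[
\ell_t+\norm{\hat\theta_t-\theta^*}_{W_t}^2\le\beta^2.
\]
On this event, $u_t\in\I_t$ for all $t\le T$.
\end{lemma}
\begin{proof}
The proof is in Appendix~\ref{app:conf}.
\end{proof}

The bound on the second term gives a confidence ellipsoid. The bound on $\ell_t$ will limit how far the estimator can move.

\subsection{Anticipative OFU for Generalised Linear Bandits}
Algorithm~\ref{alg} uses the bonus $b_t(x)=\beta\norm x_{V_t^{-1}}$. It plays the most uncertain action when that action's bonus exceeds $\varepsilon$, and otherwise maximises an index.

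\begin{algorithm}[h]
\caption{Anticipative OFU-GLM}\label{alg}
\begin{algorithmic}
\STATE \textbf{Input:} $d,T,S,R,\kappa,\mu,v,\delta$. Set the parameters by \eqref{eq:params}.
\FOR{$t=1$ \textbf{to} $T$}
\IF{$\max_{x\in\A_t}b_t(x)>\varepsilon$}
\STATE Play $X_t\in\argmax_{x\in\A_t}b_t(x)$. \hfill (exploratory round)
\ELSE
\STATE Play $X_t\in\argmax_{x\in\A_t}\{\ip{x}{\hat\theta_t}+3b_t(x)\}$.
\ENDIF
\STATE Compute $\I_t$, then $\sigma_t$ and $c_t$ by \eqref{eq:weights}, and form $V_{t+1}$.
\STATE Apply \eqref{eq:newton} to each newly revealed reward, and obtain $\hat\theta_{t+1}$ from \eqref{eq:ridge}.
\ENDFOR
\end{algorithmic}
\end{algorithm}

The slab projection has a closed form. Apart from the two scalar optimisations in \eqref{eq:weights}, the algorithm needs $\mathcal O(d^2)$ operations per candidate action and per reward.

\subsection{Regret Bounds for Anticipative OFU-GLM}
\begin{theorem}\label{thm:main}
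Under Assumptions~\ref{as:noise}--\ref{as:delay}, with probability at least $1-\delta$, Algorithm~\ref{alg} satisfies
\[
\hat R_T\le24\beta\sqrt{d\iota\sum_{t=1}^Tv(u_t^*)}+230L_\mu\min\Big\{\sqrt{\Gamma T},\ \Gamma\Big(\chi+\frac{d\iota}{S}\Big)\Big\}+L_\mu Sm\big(154+18\sqrt\N\big).
\]
In particular, if $\rho S=\mathcal O(\sqrt d)$, then
\begin{equation}\label{eq:simple}
\hat R_T\le\tO\left(d\sqrt{\sum_{t=1}^Tv(u_t^*)}+\min\Big\{\frac{dRL_\mu}{\kappa}\sqrt T,\ \frac{d^2R^2L_\mu}{\kappa^2}\Big(\chi+\frac dS\Big)\Big\}\right)+\mathcal O\Big(L_\mu Sm\big(1+\sqrt\N\big)\Big).
\end{equation}
\end{theorem}

\begin{proof}
No round costs more than $2L_\mu S$, so we may assume $m\le T$. Write $w_t=b_t(X_t)$ and $H=\min\{T,md\iota\}$. We begin with three deterministic facts.

By \eqref{eq:range} and $\lambda\ge\rho^2$, we have $W_t\preceq V_{T+1}\preceq\lambda(1+T)I$ for all $t$. Hence
\begin{equation}\label{eq:logdet}
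\log\det(W_t/\lambda)\le\log\det(V_{T+1}/\lambda)\le d\iota.
\end{equation}
The elliptical potential lemma (Lemma~\ref{lem:matrix}) and $c_t\ge\kappa/R$ then give
\begin{equation}\label{eq:potential}
\sum_{t=1}^Tc_t^2w_t^2\le2\beta^2d\iota,\qquad\sum_{t=1}^Tw_t^2\le2\Gamma.
\end{equation}
If $B=\sqrt{\Gamma T}$ then $\Gamma H\le B^2$, and otherwise $\Gamma H\le\Gamma md\iota=BSm$. In both cases $\Gamma H\le B(B+Sm)$, so
\begin{equation}\label{eq:budget}
(\Gamma+m\varepsilon^2)H=\Gamma H\Big(1+\frac{Sm}{B}\Big)\le(B+Sm)^2.
\end{equation}
This inequality lets a single threshold $\varepsilon$ serve every value of $m$.

The index in Algorithm~\ref{alg} need not be optimistic, because its bonus counts rewards that have not arrived. The next lemma shows that the bonus becomes valid $m$ rounds later.

\begin{lemma}\label{lem:catchup}
With probability at least $1-de^{-\iota}$, we have $W_{t+m}\succeq V_t/4$ for all $1-m\le t\le T$.
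\end{lemma}

The remaining error is the movement of the estimator during those rounds,
\[
\Delta_t=\max_{x\in\A_t}\abs{\ip{x}{\hat\theta_{t+m}-\hat\theta_t}}.
\]
Any movement requires both an increase in the residual $\ell_t$ and a decrease in uncertainty.

\begin{lemma}\label{lem:stability}
For all $1\le s\le t$ and $x\in\mathbb R^d$,
\[
\ip{x}{\hat\theta_t-\hat\theta_s}^2\le(\ell_t-\ell_s)\;x^T\big(W_s^{-1}-W_t^{-1}\big)x.
\]
\end{lemma}

The residual can increase by at most $\beta^2$ in total, and the exploratory rounds leave little uncertainty on sets resembling earlier ones. These two facts give the central estimate.

\begin{lemma}\label{lem:movement}
Let $m\le T$. Outside an event of probability $2Te^{-\iota}$, the conclusions of Lemmas~\ref{lem:conf} and~\ref{lem:catchup} imply
\[
\sum_{t=1}^T\Delta_t\le9Sm\sqrt\N+72(B+Sm).
\]
\end{lemma}

Appendix~\ref{app:missing} proves these three lemmas. From now on we assume the conclusions of Lemmas~\ref{lem:conf}, \ref{lem:catchup} and~\ref{lem:movement}. They fail with probability at most $(2+d+2T)e^{-\iota}\le\delta$. Call a non-exploratory round \emph{stale} if $\det V_t>2\det V_{t-m}$, and \emph{fresh} otherwise. This is the determinant-doubling device of \citet{abbasi11}, used for batches by \citet{chan}.

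\medskip\noindent\textit{Exploratory rounds.}
Each has $w_t>\varepsilon$, so by \eqref{eq:potential} there are at most $2\Gamma/\varepsilon^2=2B/S$ of them. They cost at most
\begin{equation}\label{eq:cost1}
4L_\mu B.
\end{equation}

\noindent\textit{Stale rounds.}
By Lemmas~\ref{lem:conf} and~\ref{lem:catchup}, every $x\in\A_t$ satisfies
\[
\abs{\ip{x}{\hat\theta_t-\theta^*}}\le\Delta_t+\beta\norm x_{W_{t+m}^{-1}}\le\Delta_t+2b_t(x).
\]
Apply this to an optimal action, use the choice of $X_t$, and apply it again to $X_t$:
\[
u_t^*\le\ip{X_t}{\hat\theta_t}+3w_t+\Delta_t\le u_t+5w_t+2\Delta_t.
\]
Telescoping over each residue class modulo $m$, \eqref{eq:logdet} gives $\sum_{t\le T}\log(\det V_t/\det V_{t-m})\le md\iota$. There are thus at most $2H$ stale rounds. By Cauchy--Schwarz, \eqref{eq:potential} and \eqref{eq:budget}, the sum of $w_t$ over them is at most $2\sqrt{\Gamma H}\le2(B+Sm)$. With Lemma~\ref{lem:movement}, their cost is at most
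\begin{equation}\label{eq:cost2}
18L_\mu Sm\sqrt\N+154L_\mu(B+Sm).
\end{equation}

\noindent\textit{Fresh rounds.}
Lemmas~\ref{lem:matrix} and~\ref{lem:catchup} give $V_t\preceq2V_{t-m}\preceq8W_t$. So for all $x$,
\[
\abs{\ip{x}{\hat\theta_t-\theta^*}}\le\beta\norm x_{W_t^{-1}}\le3b_t(x).
\]
The index is therefore optimistic, and $u_t\le u_t^*\le\ip{X_t}{\hat\theta_t}+3w_t$. It follows that $u_t$, $u_t^*$ and all of $\I_t$ lie in
\[
\mathcal K_t=\big\{u\in[-S,S]:\abs{u-\ip{X_t}{\hat\theta_t}}\le3w_t\big\},
\]
an interval of length at most $6w_t$.

If $6\chi w_t\le1$, then $\dot\mu$ and $v$ each vary by a factor of at most two on $\mathcal K_t$. Hence
\[
\hat r_t\le12w_t\min_{u\in\I_t}\dot\mu(u)=12\sigma_tc_tw_t\le12\sqrt{2v(u_t^*)}\,c_tw_t.
\]
If $6\chi w_t>1$, then $\hat r_t\le6L_\mu w_t\le36L_\mu\chi w_t^2$. By Cauchy--Schwarz and \eqref{eq:potential}, the fresh rounds cost at most
\begin{equation}\label{eq:cost3}
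24\beta\sqrt{d\iota\sum_{t=1}^Tv(u_t^*)}+72L_\mu\min\{\sqrt{\Gamma T},\chi\Gamma\}.
\end{equation}

Adding \eqref{eq:cost1}, \eqref{eq:cost2} and \eqref{eq:cost3} proves the first claim. If $\rho S=\mathcal O(\sqrt d)$, then $\beta^2=\mathcal O(d\iota)$ and $\Gamma=\mathcal O(d^2R^2\iota^2/\kappa^2)$, which gives \eqref{eq:simple}.
\end{proof}

\begin{remark}
The bound \eqref{eq:old} suppresses the dependence on $S$. The condition $\rho S=\mathcal O(\sqrt d)$ serves the same purpose here, and for logistic bandits it reads $S=\mathcal O(\sqrt d)$. Under it, \eqref{eq:simple} is never worse than \eqref{eq:old} up to logarithmic factors, because $v\le R^2$, $S=\mathcal O(R\sqrt d/\kappa)$, $\N\le4d$ and $m\le2+2\E[\tau]$. For linear bandits with $R=S=1$, the regret is
\[
\tO(d\sqrt T)+\mathcal O\big(m(1+\sqrt\N)\big).
\]
For logistic bandits with $S=1$, it is
\[
\tO\left(d\sqrt{\textstyle\sum_t\dot\mu(u_t^*)}+d^3/\kappa^2\right)+\mathcal O\big(m(1+\sqrt\N)\big).
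\]
\end{remark}

\begin{remark}
A better analysis of Delayed OFU-GLM could not give Theorem~\ref{thm:main}. Take $\A_t=\{e_1,\dots,e_d\}$ in every round, the identity link, no noise, $\theta^*=Se_d$ and $\tau_t=m-1$. While all revealed rewards are zero, that algorithm plays an action with the fewest revealed rewards. If ties go to the smallest index, it plays $e_i$ throughout block $i$ for each $i<d$. Its regret is then at least $(d-1)Sm$ once $T\ge(d-1)m$, although $\N\le2$. \citet{lancewicki} observed the same weakness of optimism for finitely many arms.
\end{remark}

\section{Lower Bound}
We now show that the dependence on the novelty cannot be improved. The construction is that of \citet{han} and \citet{chan}, scaled to a prescribed novelty.

\begin{theorem}\label{thm:lower}
Let $N\in[1,d]$, $m\ge1$, $T\ge m\lceil N\rceil$ and $\tau_t=m-1$ for all $t$. Fix any reward model satisfying Assumptions~\ref{as:noise} and~\ref{as:link} in which the law of $Y_t$ depends only on $u_t$. There is a deterministic sequence of decision sets with $\N=N$ on which every algorithm, for some $\theta^*$ of norm $S$, has
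\[
\E[\hat R_T]\ge\kappa_NSm\sqrt N,\qquad\text{where }\kappa_N=\min_{\abs u\le S/\sqrt N}\dot\mu(u).
\]
\end{theorem}
\begin{proof}
Let $k=\lceil N\rceil$ and $h=\sqrt{N/k}$. Offer $\{he_i,-he_i\}$ throughout block $i$ for $i\le k$, and $\{0\}$ afterwards. Each of the first $k$ blocks contributes at most $h^2$ to the novelty, and later blocks contribute nothing. Equality holds when $Q_i$ is the projection onto the span of $e_i,\dots,e_k$. Thus $\N=kh^2=N$.

Draw $\theta^*_1,\dots,\theta^*_k$ independently and uniformly from $\{\pm S/\sqrt k\}$, and set the other coordinates to zero. During block $i$, the learner has only seen rewards from earlier blocks, and these are independent of $\theta_i^*$. So in each of the first $km$ rounds it picks the worse action with probability $1/2$. Such a mistake costs $\mu(u)-\mu(-u)$ with $u=S\sqrt N/k\le S/\sqrt N$, which is at least $2\kappa_Nu$. The regret averaged over $\theta^*$ is therefore at least $km\kappa_Nu=\kappa_NSm\sqrt N$.
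\end{proof}

For the identity link $\kappa_N=L_\mu=1$, and for the logistic link $\kappa_N\ge\frac34L_\mu$ once $N\ge S^2$. In these cases the lower bound matches the last term of Theorem~\ref{thm:main} up to a universal constant. The other terms cannot account for it, since they are $o(m)$ when $T=m\lceil N\rceil$, $\delta=1/T$ and $m\to\infty$.

For integer $N$, the construction uses at most $N+1$ distinct sets and has path length at most $\sqrt2N$. The rates that follow from parts (a), (b) and (c) of Proposition~\ref{prop:novelty} are therefore all attained.

\section{Conclusion}
We have shown that the cost of delayed feedback in generalised linear bandits is controlled by the median delay times the square root of the novelty of the decision sets. The dimension enters this penalty only as a ceiling on the novelty. One algorithm attains the bound with high probability, without knowing anything about the delays or about how the sets are generated.

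Some limitations remain. The lower bound concerns the hardest sequence with a given novelty, and particular sequences may be easier. Unlike Delayed OFU-GLM, our algorithm takes the horizon as an input. For logistic bandits, our lower-order term $d^3/\kappa^2$ exceeds the $d^2/\kappa$ that is achievable without delays \citep{abeille}, and we do not claim that it is optimal. Finally, it would be interesting to combine our penalty with the leading term $\sqrt{dT\log K}$ that is available for small fixed decision sets.

\appendix
\section{Confidence Sets}\label{app:conf}
\begin{proof}[Proof of Lemma~\ref{lem:conf}]
We must show that $\mathcal L_t(\theta^*)\le\beta^2$ for all $t$. For the update \eqref{eq:newton} made on the arrival of $Y_s$, put
\[
y_s=z_s-u_s,\qquad\zeta_s=\eta_s/\sigma_s,\qquad p_s=c_s^2\norm{X_s}_{W_+^{-1}}^2.
\]
We have $\abs{y_s}\le2S$ and $p_s\le c_s^2/\lambda$, and \eqref{eq:range} gives $\abs{c_s\zeta_s}\le\rho$. By the matrix determinant lemma,
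\[
p_s=1-\frac{\det W}{\det W_+}\le\log\frac{\det W_+}{\det W},
\]
so $\sum_sp_s\le d\iota$ by the deterministic bound \eqref{eq:logdet}. Call $s$ \emph{valid} if $u_s\in\I_s$.

\medskip\noindent\textit{Step 1: one update.}
Let $s$ be valid. Then $\theta^*$ lies in the slab, so $\norm{\omega'-\theta^*}_W\le\norm{\omega-\theta^*}_W$. Both $z_s$ and $u_s$ lie in $\I_s$. By the mean value theorem and \eqref{eq:range},
\[
\frac{\mu(z_s)-Y_s}{\sigma_s}=gy_s-\zeta_s\qquad\text{for some }g\in[c_s,\rho].
\]
Expanding the square gives
\[
\norm{\omega_+-\theta^*}_{W_+}^2=\norm{\omega'-\theta^*}_W^2+c_s^2y_s^2-2c_sy_s(gy_s-\zeta_s)+p_s(gy_s-\zeta_s)^2.
\]
The last term is at most $2p_sg^2y_s^2+2p_s\zeta_s^2$, and $2p_sg^2\le(2\rho^2/\lambda)c_sg\le c_sg/2$. Using $g\ge c_s$, we obtain
\begin{equation}\label{eq:onestep}
\norm{\omega_+-\theta^*}_{W_+}^2-\norm{\omega-\theta^*}_W^2\le-\tfrac12c_s^2y_s^2+2c_sy_s\zeta_s+2p_s\zeta_s^2.
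\end{equation}

\noindent\textit{Step 2: the noise.}
The quantities $c_s,\sigma_s,y_s,p_s$ and the validity of $s$ are all determined before $Y_s$ is drawn. If $s$ is valid, $\zeta_s$ has conditional mean zero and conditional variance at most one. Let $K=16+4\rho S$. In order of arrival, apply Lemma~\ref{lem:scalar}(i) to $\mathds 1\{s\text{ valid}\}\,2c_sy_s\zeta_s/K\in[-1,1]$, and Lemma~\ref{lem:scalar}(ii) to $\mathds 1\{s\text{ valid}\}\,p_s\zeta_s^2\in[0,1]$. With probability at least $1-2e^{-\iota}$, for all $t$,
\begin{equation}\label{eq:noise}
\sum2c_sy_s\zeta_s\le\frac14\sum c_s^2y_s^2+K\iota,\qquad\sum p_s\zeta_s^2\le(2d+1)\iota,
\end{equation}
where the sums run over the valid $s\in\mathcal D_t$.

\medskip\noindent\textit{Step 3: induction.}
Assume \eqref{eq:noise}, and suppose that $\mathcal L_s(\theta^*)\le\beta^2$ for all $s<t$. Then $\norm{\hat\theta_s-\theta^*}_{W_s}\le\beta$ for these $s$, so every $s\in\mathcal D_t$ is valid by Cauchy--Schwarz. Sum \eqref{eq:onestep} over $\mathcal D_t$ in order of arrival. The left side telescopes to at least $-\lambda S^2$, and so
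\[
\frac14\sum_{s\in\mathcal D_t}c_s^2y_s^2\le\lambda S^2+(18+4\rho S+4d)\iota\le2\lambda S^2.
\]
The last inequality uses $4\rho S\le2+2\rho^2S^2$ and the definition of $\lambda$. Hence $\mathcal L_t(\theta^*)\le\lambda S^2+8\lambda S^2=\beta^2$.
\end{proof}

\section{Missing Proofs}\label{app:missing}
\begin{proof}[Proof of Lemma~\ref{lem:catchup}]
The claim is trivial for $t\le1$. Let $Z_s=c_s^2X_sX_s^T/\rho^2$ and $\xi_s=\mathds 1\{\tau_s\le m-1\}$. Then $0\preceq Z_s\preceq I$, and $Z_s$ is determined before $\tau_s$ is drawn. Let $\E_s$ denote expectation given everything drawn before $\tau_s$. For $z\in[0,1]$, Assumption~\ref{as:delay} gives
\[
\E_se^{-\xi_sz}\le1-\tfrac12(1-e^{-z})\le1-z/4\le e^{-z/4}.
\]
Applying this to each eigenvalue of $Z_s$ shows that $\log\E_s\exp((\frac14-\xi_s)Z_s)\preceq0$. By Lemma~\ref{lem:lieb}, the process
\[
\Tr\exp\Big(\sum_{s<t}\big(\tfrac14-\xi_s\big)Z_s\Big)
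\]
is a non-negative supermartingale starting at $d$. By Ville's inequality, it stays below $e^\iota$ with probability at least $1-de^{-\iota}$. On that event, $\sum_{s<t}(\frac14-\xi_s)Z_s\preceq\iota I$ for all $t$.

Every $s<t$ with $\xi_s=1$ belongs to $\mathcal D_{t+m}$. Since $\lambda\ge4\rho^2\iota$,
\[
W_{t+m}\succeq\lambda I+\rho^2\sum_{s<t}\xi_sZ_s\succeq\lambda I+\tfrac14(V_t-\lambda I)-\rho^2\iota I\succeq\tfrac14V_t.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:stability}]
For any $\alpha\in\mathbb R$, completing the square gives
\[
\min_\theta\{\mathcal L_t(\theta)-2\alpha\ip x\theta\}=\ell_t-2\alpha\ip{x}{\hat\theta_t}-\alpha^2\norm x_{W_t^{-1}}^2.
\]
The left side is non-decreasing in $t$, because $\mathcal L_s\le\mathcal L_t$ pointwise. Therefore
\[
(\ell_t-\ell_s)-2\alpha\ip{x}{\hat\theta_t-\hat\theta_s}+\alpha^2x^T(W_s^{-1}-W_t^{-1})x\ge0\qquad\text{for all }\alpha.
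\]
The discriminant of this polynomial in $\alpha$ must be non-positive, which is the claim.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:movement}]
Let $a_i=(i-1)m+1$ and $Q_i=\lambda W_{a_i}^{-1}$, so that $I\succeq Q_1\succeq Q_2\succeq\cdots$. For $i\le n$, define
\begin{gather*}
\nu_i=\Big(F_i(Q_i)-2\max_{j\le i-2}F_j(Q_i)\Big)_+,\qquad \gamma_i=\min\Big\{1,\log\frac{\det W_{a_{i+2}}}{\det W_{a_i}}\Big\},\\
E_i=3S\sum_{t\in J_i}\psi(\A_t,Q_i).
\end{gather*}
By the definition of novelty, $\sum_i\nu_i^2\le\N$. By \eqref{eq:logdet} and $mn\le2T$,
\begin{equation}\label{eq:gamma}
m\sum_i\gamma_i\le\min\{mn,2md\iota\}\le2H.
\end{equation}

\noindent\textit{Step 1: reduction to the radii.}
If $t\in J_i$, then $a_i\le t$ and $t+m\le a_{i+2}$. By Lemma~\ref{lem:matrix},
\[
W_t^{-1}-W_{t+m}^{-1}\preceq W_{a_i}^{-1}-W_{a_{i+2}}^{-1}\preceq\gamma_iQ_i/\lambda.
\]
Lemma~\ref{lem:stability} and $\beta=3S\sqrt\lambda$ now give
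\[
\sum_{t\in J_i}\Delta_t\le\frac{E_i}{\beta}\sqrt{(\ell_{a_{i+2}}-\ell_{a_i})\gamma_i}.
\]
By Lemma~\ref{lem:conf}, $\sum_i(\ell_{a_{i+2}}-\ell_{a_i})\le2\beta^2$. Cauchy--Schwarz yields
\begin{equation}\label{eq:reduce}
\sum_{t=1}^T\Delta_t\le\Big(2\sum_i\gamma_iE_i^2\Big)^{1/2}.
\end{equation}

\noindent\textit{Step 2: concentration.}
For $t\in J_i$, both $Q_i$ and $V_t$ are determined before $\A_t$ is drawn from $P_t$. Apply parts (ii) and (iii) of Lemma~\ref{lem:scalar} within each block. With probability at least $1-2ne^{-\iota}$, for all $i\le n$,
\begin{align}
E_i&\le6SmF_i(Q_i)+3S\iota,\label{eq:up}\\
\sum_{t\in J_i}\int\psi(\A,\lambda V_t^{-1})\,P_t(d\A)&\le2\sum_{t\in J_i}\psi(\A_t,\lambda V_t^{-1})+2\iota.\label{eq:down}
\end{align}
The rest of the argument is deterministic.

\medskip\noindent\textit{Step 3: earlier blocks have small radius.}
In every round $t$, the exploration rule ensures that
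\[
3S\,\psi(\A_t,\lambda V_t^{-1})=\max_{x\in\A_t}b_t(x)\le\varepsilon+w_t,
\]
since the maximum is either at most $\varepsilon$ or attained by $X_t$. Let $j\le i-2$ and $t\in J_j$. Then $t+m\le a_i$, so Lemma~\ref{lem:catchup} gives $Q_i\preceq4\lambda V_t^{-1}$. Thus $\psi(\A,Q_i)\le2\psi(\A,\lambda V_t^{-1})$ for every set $\A$. By \eqref{eq:down}, Cauchy--Schwarz and \eqref{eq:potential},
\begin{equation}\label{eq:earlier}
3SmF_j(Q_i)\le4\Big(\sum_{t\in J_j}(\varepsilon+w_t)+3S\iota\Big)\le4\big(m\varepsilon+\sqrt{2m\Gamma}+3S\iota\big).
\end{equation}

\noindent\textit{Step 4: summation.}
Insert $F_i(Q_i)\le\nu_i+2\max_{j\le i-2}F_j(Q_i)$ and \eqref{eq:earlier} into \eqref{eq:up}:
\[
E_i\le6Sm\nu_i+16m\varepsilon+16\sqrt{2m\Gamma}+51S\iota.
\]
Since $\lambda\ge4\rho^2\iota$ and $\rho\ge\kappa/R$, we have $\Gamma\ge36S^2\iota^2$. Therefore
\[
E_i\le6Sm\nu_i+16m\varepsilon+32\sqrt{m\Gamma}\le6Sm\nu_i+36\sqrt{m(m\varepsilon^2+\Gamma)}.
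\]
Substitute this into \eqref{eq:reduce}. The triangle inequality in $\mathbb R^n$, $\gamma_i\le1$, \eqref{eq:gamma} and \eqref{eq:budget} give
\[
\sum_{t=1}^T\Delta_t\le6\sqrt2\,Sm\sqrt\N+72\sqrt{(m\varepsilon^2+\Gamma)H}\le9Sm\sqrt\N+72(B+Sm).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:novelty}]
Fix any chain $I\succeq Q_1\succeq\dots\succeq Q_n\succeq0$, and let
\[
\nu_i=\Big(F_i(Q_i)-2\max_{j\le i-2}F_j(Q_i)\Big)_+\in[0,1].
\]
Clearly $\sum_i\nu_i^2\le n$. For (a) and (b), we treat odd and even indices separately. Let $i_1<\dots<i_k$ be the indices of one parity with $\nu_i>0$. Write $f_l=F_{i_l}$ and $G_l=Q_{i_l}$, with $f_0=0$ and $G_{k+1}=0$. Consecutive indices differ by at least two, so
\begin{equation}\label{eq:chain}
0<\nu_{i_l}\le f_l(G_l)-2f_{l-1}(G_l).
\end{equation}

(a) For $a\ge b\ge0$ we have $(a-b)^2\le a^2-b^2$. Applying this to \eqref{eq:chain} and shifting the index,
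\[
\sum_l\nu_{i_l}^2\le\sum_l\big(f_l(G_l)^2-4f_l(G_{l+1})^2\big).
\]
On the unit ball, $\norm x_{G_l}\le\norm x_{G_{l+1}}+\sqrt{\Tr(G_l-G_{l+1})}$. Hence
\[
f_l(G_l)^2\le2f_l(G_{l+1})^2+2\Tr(G_l-G_{l+1}).
\]
The traces telescope, so each parity contributes at most $2\Tr G_1\le2d$.

(b) Use $\nu_i^2\le\nu_i$ and \eqref{eq:chain}, and shift the index again. Since $\psi(\A,G_l)\ge\psi(\A,G_{l+1})$ and $P_t\le CP$,
\[
\sum_l\nu_{i_l}^2\le\sum_l\big(f_l(G_l)-f_l(G_{l+1})\big)\le C\int\sum_l\big(\psi(\A,G_l)-\psi(\A,G_{l+1})\big)P(d\A)\le C.
\]

(c) For $0\preceq Q\preceq I$, the map $\A\mapsto\psi(\A,Q)$ is $1$-Lipschitz in the Hausdorff distance. So for $i\ge3$,
\[
\nu_i\le\big(F_i(Q_i)-F_{i-2}(Q_i)\big)_+\le\frac1m\sum_{t\in J_i}\mathsf W(P_t,P_{t-2m}).
\]
Cauchy--Schwarz and $\nu_1,\nu_2\le1$ give the first inequality. The second follows from $\mathsf W\le2$ and the triangle inequality, which gives $\sum_{t>2m}\mathsf W(P_t,P_{t-2m})\le2m\mathcal P$.

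(d) Seminorms are convex and even, so $F_i(Q)\le\psi(\A,Q)=F_1(Q)$ for all $i\ge3$ and all $Q$. Hence $\nu_i=0$ for $i\ge3$.
\end{proof}

\section{Standard Results}
Ville's inequality states that a non-negative supermartingale starting at $M_0$ ever reaches a level $a>0$ with probability at most $M_0/a$.

\begin{lemma}\label{lem:scalar}
Let $\xi_1,\xi_2,\dots$ be adapted to a filtration $(\mathcal F_j)$, and write $\E_j=\E[\,\cdot\mid\mathcal F_{j-1}]$. Each of the following holds for all partial sums at once with probability at least $1-e^{-\iota}$.
\begin{enumerate}
\item[(i)] If $\abs{\xi_j}\le1$ and $\E_j\xi_j=0$, then $\sum\xi_j\le\sum\E_j\xi_j^2+\iota$.
\item[(ii)] If $\xi_j\in[0,1]$, then $\sum\xi_j\le2\sum\E_j\xi_j+\iota$.
\item[(iii)] If $\xi_j\in[0,1]$, then $\sum\E_j\xi_j\le2\sum\xi_j+2\iota$.
\end{enumerate}
\end{lemma}
\begin{proof}
We have $e^y\le1+y+y^2$ on $[-1,1]$, while $e^y\le1+2y$ and $e^{-y}\le1-y/2$ on $[0,1]$. So the exponentials of $\sum(\xi_j-\E_j\xi_j^2)$, $\sum(\xi_j-2\E_j\xi_j)$ and $\sum(\frac12\E_j\xi_j-\xi_j)$ are supermartingales in the respective cases. Apply Ville's inequality.
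\end{proof}

\begin{lemma}\label{lem:matrix}
If $0\prec A\preceq A'$ and $r=\det A'/\det A$, then
\[
A'\preceq rA\qquad\text{and}\qquad A^{-1}-(A')^{-1}\preceq\min\{1,\log r\}A^{-1}.
\]
Moreover, if $c_t^2\le\lambda$ for all $t$, then $\sum_{t\le T}c_t^2\norm{X_t}_{V_t^{-1}}^2\le2\log\det(V_{T+1}/\lambda)$.
\end{lemma}
\begin{proof}
These facts are essentially in \citet{abbasi11}. The eigenvalues of $A^{-1/2}A'A^{-1/2}$ are at least one and have product $r$, so each is at most $r$. This gives $A'\preceq rA$, and hence $A^{-1}-(A')^{-1}\preceq(1-1/r)A^{-1}$, where $1-1/r\le\min\{1,\log r\}$. For the last claim, let $y_t=c_t^2\norm{X_t}_{V_t^{-1}}^2\in[0,1]$. Then $y_t\le2\log(1+y_t)=2\log(\det V_{t+1}/\det V_t)$, and the sum telescopes.
\end{proof}

The final result is a consequence of Lieb's concavity theorem \citep[Corollary~3.3]{tropp}. We use it together with the monotonicity of $\Tr\exp$ in the order $\preceq$.

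\begin{lemma}\label{lem:lieb}
For a fixed symmetric matrix $A$ and a bounded random symmetric matrix $Z$,
\[
\E\Tr\exp(A+Z)\le\Tr\exp\big(A+\log\E e^Z\big).
\]
\end{lemma}

\end{document}
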